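# Integrality Gaps for Branch-and-Cut on the Maximum Clique Problem in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that branch-and-cut cannot quickly certify even a poor upper bound on the clique number of a random graph. We allow branching on variables, split cuts, a first round of semidefinite lift-and-project cuts on all variables, and any number of further lift-and-project cuts, linear or semidefinite, each of which imposes the 0–1 condition on at most $n^{1-\epsilon}$ variables. Cuts may be reused and may have arbitrary coefficients. Almost all graphs on $n$ vertices have clique number about $2\log n$, yet certifying the bound $2^{(\log n)^{1/7}}$ takes $n^{\Omega((\log n)^{1/14})}$ cuts and nodes. When the edge probability is $1-n^{-a}$, with $0<a<\epsilon/1000$ and $\epsilon\le 1/10$, certifying a bound within a factor $n^{a/8}$ of the optimum takes at least $2^{n^{a/14}}$ cuts and nodes.

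## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices and let $\omega(G)$ be the size of its largest clique. The incidence vectors of the cliques are the integer points of

$$FC(G)=\{x\in[0,1]^V:\ x_u+x_v\le 1 \text{ for all nonadjacent } u\ne v\}.$$

Balas, Ceria, Cornuéjols and Pataki [4] tighten this relaxation by three lift-and-project procedures, derived from [3] and [14], and by positive semidefinite constraints. They compare the resulting cuts, use them in branch-and-cut, and propose generating cuts on small vertex subsets. Behind their experiments lies a basic question: how much of the integrality gap can a moderate number of cuts close?

We show that on random graphs a large gap remains, however the cuts are chosen. Let $G(n,p)$ be the random graph with edge probability $p$. For $p=1/2$, a polynomial number of cuts and nodes leaves a bound larger than every power of $\log n$, and indeed larger than $2^{(\log n)^{1/7}}$ (Theorem 2.1). For $p=1-n^{-a}$ with $a$ small, a polynomial gap survives $2^{n^{a/14}}$ cuts and nodes (Theorem 2.2). Our model has two restrictions. Branching is on variables. After the first round, a lift-and-project cut uses at most $n^{1-\epsilon}$ variables as multipliers.

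Earlier lower bounds fall into three groups.

The first group restricts the shape of the proof. Feige and Krauthgamer [10] bound the number of Lovász–Schrijver rounds on $G(n,1/2)$. Pitassi and Segerlind [16] prove integrality gaps for tree-like derivations, in which each cut is used once. De Rezende, Engström, Ghannane and Risse [20] show that tree-like cutting plane proofs need size $n^{\Omega(\log n)}$ to exclude cliques of size $n^{\Omega(1)}$ in $G(n,1/2)$. These results do not bound the number of cuts when cuts are kept and reused.

The second group concerns logical proof systems that cutting planes simulate, and begins with Chvátal [7]. Beame, Impagliazzo and Sabharwal [5] and Pang [15] treat resolution on very dense random graphs. Atserias et al. [2] treat regular resolution. At $p=1/2$, their bound for excluding a $k$-clique is superpolynomial when $k=o(\log^2 n)$.

The third group allows cuts to be reused. Pudlák [17], Dash [8] and Sheshadri [21] prove exponential bounds for specially constructed infeasible systems, the last of them for unrestricted semidefinite Lovász–Schrijver cuts. De Rezende et al. [19] treat dense random graphs, with the clique encoded in binary. We know of no earlier result that gives an unbounded integrality gap for the clique problem when general cutting planes can be reused.

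In Section 2 we define the model, state the results, and reduce all cuts to inferences from two inequalities.

In Section 3 we introduce strategies, which certify that no short proof exists. We show how to double the size of the fictitious clique that a strategy defends. This also doubles the number of vertices to which the strategy is committed.

In Section 4 we show that random sampling brings the commitment back down. Alternating the two operations is the main idea of the paper, and it proves Theorem 2.1.

In Section 5 we prove Theorem 2.2 by combining polynomially many cliques at once. Section 6 lists open questions.

Several ingredients are known. Discarding a small set of points at each line of a proof goes back to work on monotone circuits and is used by Haken and Cook [13] and by Garg, Göös, Kamath and Sokolov [12]. Lists of scored patterns similar to our offers appear in [21]. The choice of a maximal kernel is standard in work on sunflowers [1]. Small sets of exceptional vertices appear in [2]. The pruning in Section 5 is in the spirit of Raz and McKenzie [18].

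Logarithms are to base 2. We write $x(A)=\sum_{v\in A}x_v$, and "w.h.p." means with probability tending to 1. A set $A$ is *complete* to a disjoint set $B$ if all edges between them are present.

## 2 Branch-and-cut proofs

### 2.1 The model and the results

For a clique $C$, possibly empty, let $\Gamma(C)$ be the set of vertices outside $C$ that are adjacent to all of $C$. A point is *light* if, for some clique $C$, it equals 1 on $C$, lies in $[0,n^{-2/3}]$ on $\Gamma(C)$, and vanishes elsewhere.

A *$\tau$-proof* that $\omega(G)<k$ is a sequence of steps $(\phi,\ \alpha x\le\beta)$, where $\phi$ fixes some variables to 0 or 1. The last step is $(\emptyset,\ 0\le -1)$. The *current relaxation* $P$ of a step is defined by $FC(G)$, the cutoff $x(V)\ge k$, the fixings in $\phi$, and the inequalities of all earlier steps whose fixings are contained in $\phi$. Each step is of one of five kinds.

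1. *Initial cut.* The inequality holds at every light point.
2. *Lift-and-project cut.* It holds on $\{x\in P: x_v\in\{0,1\} \text{ for } v\in T\}$ for some $T$ with $|T|\le\tau$.
3. *Split cut.* It holds on $\{x\in P:\pi x\le\pi_0 \text{ or } \pi x\ge\pi_0+1\}$ for some integral $(\pi,\pi_0)$.
4. *Two-row cut.* It holds at all 0–1 points that agree with $\phi$ and satisfy some two of the inequalities defining $P$.
5. *Merge.* The same inequality occurs earlier with the fixings $\phi\cup\{x_v=0\}$ and $\phi\cup\{x_v=1\}$, for some $v$.

The *size* of the proof is its number of steps. Consider a branch-and-cut run that uses these cuts, locally or globally, and certifies $\omega(G)<k$. It gives a proof with one step for each cut and each node: a leaf contributes $0\le-1$, and an internal node contributes a merge.

Kind 2 contains the cuts of all three procedures of [4] with multiplier variables in $T$, with or without the semidefinite constraint on the corresponding principal submatrix. Indeed, if $x\in P$ is integral on $T$, then $y_{uv}=x_ux_v$ satisfies all the lifted constraints. Kind 2 also contains every valid inequality for the clique polytope of an induced subgraph on $\tau$ vertices. Kind 3 contains Gomory cuts and the strengthened cuts of [3].

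**Theorem 2.1** *For each $0<\epsilon\le1/10$ there is $c>0$ with the following property. Let $0<p\le1/2$ and $\Lambda=\log n/\log(1/p)$, and let $k\ge2$ be an integer with $\log k\le c\Lambda^{1/6}$. Then, w.h.p., every $n^{1-\epsilon}$-proof that $\omega(G(n,p))<k$ has size at least*

$$n^{\,c\sqrt{\Lambda}/\log^3k}.$$

Here $p$ and $k$ may depend on $n$. By the first moment method, $\omega(G(n,p))<2\Lambda+3$ w.h.p. Taking $p=1/2$ and $\log k\approx(\log n)^{1/7}$ gives the bound in the abstract.

**Theorem 2.2** *Fix $0<\epsilon\le1/10$ and $0<a<\epsilon/1000$, and let $G=G(n,1-n^{-a})$. Then, w.h.p., every $n^{1-\epsilon}$-proof that $\omega(G)<k$, with $k\le\frac12n^{8a/7}$, has size at least $2^{n^{a/14}}$.*

In this case $\omega(G)\le3n^a\ln n$ w.h.p.

### 2.2 The first round of cuts

Initial cuts include a full round of the procedures of [4], with no limit on $T$. Let $Q$ be defined by $x\ge0$ and by $x(S)\le1$ for all stable sets $S$. Multiply each inequality of $Q$ by each $x_v$ and each $1-x(S)$. Linearize, using a symmetric matrix $Y$ with diagonal $x$, and impose $Y-xx^T\succeq0$. Let $Q_+$ be the projection onto the $x$-space.

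**Proposition 2.3** *For $p\ge1/2$, w.h.p. $Q_+$ contains every light point of $G(n,p)$. Hence every inequality valid for $Q_+$ is an initial cut.*

*Proof.* W.h.p. all stable sets have size $O(\log n)$. Let $M$ have zero diagonal and entries $M_{uv}=1/p-1$ for edges and $M_{uv}=-1$ for nonedges. Its entries are independent, have mean zero and are bounded by 1, so $\|M\|=O(\sqrt n)$ w.h.p. [11].

Let $x$ be light, with clique $C$. For $u\neq v$ put $Y_{uv}=x_ux_v(1+M_{uv})$ if $u,v\notin C$, and $Y_{uv}=x_ux_v$ otherwise. The matrix $Y-xx^T$ is supported on $\Gamma(C)$. There it equals $\mathrm{diag}(x_u-x_u^2)+\mathrm{diag}(x)\,M\,\mathrm{diag}(x)$, which is positive semidefinite because $x_u\le n^{-2/3}$.

Call a point *nearly light* if it is light with $2n^{-2/3}$ in place of $n^{-2/3}$. Such points lie in $Q$. The column $Y_v$ is $x_v$ times a nearly light point. If $S$ meets $C$, then $x-\sum_{v\in S}Y_v=0$ and $x(S)=1$. Otherwise $x(S)\le1/2$, and $x-\sum_{v\in S}Y_v$ is $1-x(S)$ times a nearly light point. These statements give all the linearized products. □

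### 2.3 Reduction to binary refutations

A *binary refutation* of a $k$-clique in a graph with vertex set $U$ is a sequence of *lines* $\alpha_tx\le\beta_t$, $t=1,\dots,\ell$, ending with $0\le-1$. Each line is a nonedge inequality $x_u+x_v\le1$, or the cutoff $-x(U)\le-k$, or holds at all 0–1 points that satisfy its *premises*. The premises are at most two earlier lines. We call $\ell$ the *length*.

**Lemma 2.4** *Let $0<\epsilon\le1/10$, let $n$ be large and let $N=\lfloor n^\epsilon\rfloor$. Suppose that $\omega(G)<k$ has an $n^{1-\epsilon}$-proof of size $s$. Then, for more than half of the $N$-subsets $U\subseteq V$, the graph $G[U]$ has a binary refutation of a $k$-clique of length at most $N^2s$.*

*Proof.* Choose $U$ uniformly at random and set all variables outside $U$ to zero. Subtracting from $\alpha x$ a large multiple of the number of violated fixings gives a linear inequality whose 0–1 solutions are the points that violate $\phi$ or satisfy $\alpha x\le\beta$. Denote it by $[\phi\Rightarrow\alpha x\le\beta]$. We derive this line for each step of the proof, in order. If $\phi$ fixes a variable outside $U$ to 1, the line is trivial. A step of kind 4 or 5 needs one line.

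Suppose that an inequality is valid for the restriction of $P$ to $U$. By the theorems of Farkas and Carathéodory it follows from a nonnegative combination of at most $N+1$ constraints. Adding these one at a time derives it, conditionally on $\phi$, in $O(N)$ lines. By Farkas' lemma again, a split cut follows at integer points from two inequalities valid for $P$, one for each side of the disjunction. So it needs $O(N)$ lines.

For a cut of kind 2, derive the cut under each 0–1 assignment to $T\cap U$ and merge. This takes $O(N2^{|T\cap U|})$ lines, and

$$\mathbb E\,2^{|T\cap U|}=\sum_{A\subseteq T}\Pr(A\subseteq U)\le(1+N/n)^{|T|}\le e.$$

Now let $\alpha x\le\beta$ be an initial cut. For a clique $C$ we have $\beta-\alpha(C)\ge0$. Put

$$H(C)=\{v\in\Gamma(C):\ \alpha_v>(\beta-\alpha(C))/N\}.$$

The light point equal to $n^{-2/3}$ on $H(C)$ shows that $|H(C)|\le Nn^{2/3}$. A *chain* is a sequence $v_1,\dots,v_i$, possibly empty, with $v_{j+1}\in H(\{v_1,\dots,v_j\})$ for all $j$. The expected number of chains inside $U$ is at most $\sum_{i\ge0}(N^2n^{-1/3})^i\le2$.

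For the vertex set $C$ of each chain in $U$, longest first, we derive $[x_C=1\Rightarrow\alpha x\le\beta]$. Let $W$ consist of the vertices of $U\setminus C$ that lie in $H(C)$ or outside $\Gamma(C)$. The line $[x_C=1,\ x_W=0\Rightarrow\alpha x\le\beta]$ holds at every 0–1 point supported on $U$. Each fixing $x_v=0$, $v\in W$, can be removed in one inference, using either the line for $C\cup\{v\}$ or a nonedge inequality between $v$ and $C$. The empty chain gives the cut.

The expected total length is $O(Ns)$, and Markov's inequality completes the proof. □

**Corollary 2.5** *Suppose that, w.h.p., $G(N,p)$ has no binary refutation of a $k$-clique of length at most $\ell$. Then, w.h.p., every $n^{1-\epsilon}$-proof that $\omega(G(n,p))<k$ has size at least $\ell/N^2$.*

*Proof.* For a uniformly random $U$, the graph $G[U]$ is distributed as $G(N,p)$. So, w.h.p. over $G$, at least half of the sets $U$ admit no such refutation. Apply Lemma 2.4. □

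From now on the graph has $N$ vertices, $N$ is large, and a binary refutation of length $\ell$ is fixed.

## 3 Strategies

### 3.1 Offers and demands

A *tag* is a pair $(C,B)$ of vertex sets. We think of $C$ as a set of vertices committed to the clique, and of $B$ as a set of vertices vetoed for everyone else. Tags $(C,B)$ and $(F,Z)$ with $C\cap F=\emptyset$ are *compatible* if

$$C\text{ is complete to }F,\qquad C\cap Z=\emptyset,\qquad F\cap B=\emptyset.$$

This relation is symmetric.

A *strategy* on a vertex set $R$ has a *weight* $h$, a *size* $(d,v)$ and a *tolerance* $(f,z)$. It assigns to each line a set of *offers* $(C,B,y)$. Here $C\subseteq R$ is a clique, $|C|\le d$, $|B|\le v$, and the real number $y$ is the *value*. A *demand* is a tag $(F,Z)$ with $F\cap R=\emptyset$, $|F|\le f$ and $|Z|\le z$. We require two properties.

**(S1)** If an offer of value $y$ for line $t$ is compatible with a demand $(F,Z)$, then there is an $h$-set $X\subseteq R\setminus Z$ with $\alpha_t(X)\ge y$ such that each premise $s$ of $t$ has an offer of value at least $\alpha_s(X)$ compatible with $(F,Z)$.

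**(S2)** The last line has an offer of value 0.

The set $X$ need not be a clique. A strategy is *free* if the offer in (S2) can be taken with $C=\emptyset$.

On a single vertex $u$, the offers $(\{u\},\emptyset,\alpha_t(\{u\}))$ form a strategy of weight 1 and of any tolerance.

**Lemma 3.1** *No strategy has weight $h\ge k$ and tolerance $(f,z)$ with $f\geq 0$, $z\ge1$.*

*Proof.* We show by induction that every offer $(C,B,y)$ for line $t$ has $y\le\beta_t$. For the last line this contradicts (S2).

If the line is $x_u+x_v\le1$, we may assume that $u\notin C$, since $C$ is a clique. The demand $(\emptyset,\{u\})$ gives $y\le\alpha_t(X)\le1$. For other lines use the demand $(\emptyset,\emptyset)$. The set $X$ satisfies the cutoff because $h\ge k$. It satisfies the premises of a derived line by induction. In both cases $y\le\alpha_t(X)\le\beta_t$. □

### 3.2 Doubling the weight

Suppose we have strategies on disjoint sets $R_1$ and $R_2$.

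**Procedure A**

1. For each line, take all pairs of offers $(C_1,B_1,y_1)$ and $(C_2,B_2,y_2)$, one from each strategy, whose tags are compatible.
2. Make $(C_1\cup C_2,\ B_1\cup B_2,\ y_1+y_2)$ an offer for that line.

**Lemma 3.2** *If both strategies are free, of weight $h$, size $(w,v)$ and tolerance $(f+2w,z+2v)$, then Procedure A gives a strategy on $R_1\cup R_2$ of weight $2h$, size $(2w,2v)$ and tolerance $(f,z)$.*

*Proof.* Two offers with empty cliques are compatible, which gives (S2).

For (S1), let $(F,Z)$ be compatible with a combined offer. Apply (S1) to the first offer with the demand $(F\cup C_2,Z\cup B_2)$. This gives a set $X_1$ and at most two offers for the premises. Let $C'$ and $B'$ be the unions of their cliques and of their veto sets. By symmetry, the second offer is compatible with the demand $(F\cup C',Z\cup B')$. Applying (S1) to it gives a set $X_2$ and offers for the premises.

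For each premise, the two new offers are compatible with each other and with $(F,Z)$. So $X_1\cup X_2$ has the required properties. □

## 4 Reducing the size by sampling

This section proves the following result.

**Theorem 4.1** *Let $p\le1/2$, and let $D\le w$ be positive integers with*

$$D^4w^2\log(1/p)\le(\log N)/2000.$$

*Then, w.h.p., every binary refutation of a $k$-clique in $G(N,p)$ with $k\le2^D$ has length greater than $N^{w/(3D)}$.*

Put

$$f=2wD,\qquad \rho=p^{2wf},\qquad m=\lceil 40f\ln N/\rho\rceil,\qquad z=(2fm)^{D+1},\qquad q=\lfloor N^{1/D}/2\rfloor .$$

The hypotheses give $D^6\le\log N$ and

$$D\log z\le 8w^2D^3\log(1/p)+O(D^2\log\log N)\le\left(\tfrac1{250}+o(1)\right)\frac{\log N}{D}.$$

Hence, for large $N$,

$$z^D\le q^{1/200}. \tag{1}$$

### 4.1 Two lemmas on random graphs

**Lemma 4.2** *W.h.p. the following holds. Let $A_1,\dots,A_r,A'_1,\dots,A'_{r'}$ be pairwise disjoint sets, possibly empty, with $|A_i|\le2w$, $|A'_j|\le f$ and $r,r'\ge m$. Then $A_i$ is complete to $A'_j$ for at least $\rho rr'/2$ pairs $(i,j)$.*

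*Proof.* By averaging we may assume $r=r'=m$. The $m^2$ events are independent, and each has probability at least $\rho$. By Chernoff's bound the conclusion fails with probability at most $e^{-\rho m^2/8}\le N^{-5fm}$. There are at most $(N+1)^{2fm}$ choices of the sets. □

This is the only property of the graph used in this section. The next lemma shows that, although there are very many demands, few of them can behave in essentially different ways. Its first step is the random separation argument for set pairs in the sense of Bollobás [6].

**Lemma 4.3** *Let $(C_i,B_i)$ and $(F_i,Z_i)$, $i=1,\dots,M$, be tags with $C_i\subseteq R$, $F_i\cap R=\emptyset$, $|C_i|\le2w$, $|F_i|\le f$ and $|B_i|,|Z_i|\le z$. Suppose that $(C_j,B_j)$ is compatible with $(F_i,Z_i)$ for $j=i$ and incompatible with it for $j>i$. Then $M\le q^{w/25}$.*

*Proof.* Choose independent random sets $W$ and $W'$, each containing every vertex independently with probability $1/(z+1)$. Keep the index $i$ if

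$$F_i\subseteq W,\quad B_i\cap W=\emptyset,\quad C_i\subseteq W',\quad Z_i\cap W'=\emptyset .$$

Each index is kept with probability at least $e^{-2}(z+1)^{-2f}$. Fix a choice that keeps at least this fraction of the indices.

For kept indices $i<j$, the incompatibility can only come from a nonedge between $C_j$ and $F_i$. In particular, the sets $C_i\cup F_i$ are distinct.

The sunflower lemma [9] states that among more than $d!\,r^d$ sets of size at most $d$, there are $r$ whose pairwise intersections are all equal. So if more than $(4fm)^{2f}$ indices are kept, some $2m$ of the sets $C_i\cup F_i$ have all pairwise intersections equal to one set $K$. The set $K\cap R$ is complete to each of the corresponding $F_i$, and $K\setminus R$ is complete to each of the corresponding $C_j$. Hence $C_j\setminus K$ is not complete to $F_i\setminus K$ whenever $i$ is among the first $m$ of these indices and $j$ is among the last $m$. This contradicts Lemma 4.2.

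Therefore $M\le e^2(z+1)^{2f}(4fm)^{2f}\le z^{4f}=z^{8wD}$. Now apply (1). □

### 4.2 The sampling procedure

Let $R$ be divided into blocks of $q$ vertices. A *sample* is a set $\sigma$ consisting of one vertex from each block. Let $\mu$ be the uniform probability measure on samples.

Suppose that each sample carries a strategy of weight $h$, size $(2w,v)$ and tolerance $(f',z')$, where $1\le v\le z$, $f'\le f$ and $z'\le z$. Put

$$\delta=q^{-w/2},\qquad L=mz,\qquad \lambda=2wL.$$

By (1), $\lambda\le z^2\le\sqrt q$.

**Procedure B**

Let $\Omega_0$ be the set of all samples. For $t=1,\dots,\ell$, do the following.

1. For each demand $\kappa=(F,Z)$ for $R$ and each real $y$, let $A_t(\kappa,y)$ be the set of samples in $\Omega_{t-1}$ that have an offer for line $t$ of value at least $y$ compatible with $\kappa$. Call this set *small* if its measure is less than $\delta$, and *large* otherwise. Obtain $\Omega_t$ from $\Omega_{t-1}$ by deleting all the small sets.

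2. For each $(\kappa,y)$ such that $A=A_t(\kappa,y)$ is large, fix one such offer, with tag $(C_\sigma,B_\sigma)$, for each $\sigma\in A$. Choose an inclusionwise maximal set $C$ with
$$\mu\{\sigma\in A: C\subseteq C_\sigma\}\ge\mu(A)\lambda^{-|C|}. \tag{2}$$
Among the samples counted in (2), choose $L$ *members*, repetitions allowed, whose *petals* $C_\sigma\setminus C$ are pairwise disjoint.

3. A member *accepts* a set $F''$ if its petal is complete to $F''$ and $B_\sigma\cap F''=\emptyset$. Call a set of at most $f$ vertices outside $R\cup F$ *bad* if fewer than $\rho L/4$ members accept it. Let $B$ be the union of a maximal family of disjoint bad sets. Make $(C,B,y)$ an offer for line $t$.

The members in Step 2 can be chosen greedily. By the maximality of $C$, each vertex lies in the petals of less than a fraction $1/\lambda$ of the samples counted in (2), and the petals already chosen cover fewer than $\lambda$ vertices.

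**Lemma 4.4** *If $\ell\le N^{w/(3D)}$, Procedure B gives a free strategy on $R$ of weight $h$, size $(w,fmv)$ and tolerance $(f',z')$.*

*Proof.* *Size.* Since $C_\sigma\subseteq\sigma$, the left side of (2) is at most $q^{-|C|}$. Thus

$$q^{-|C|/2}\ge\mu(A). \tag{3}$$

As $\mu(A)\ge\delta$, we get $|C|\le w$.

Suppose that the family in Step 3 has $b\ge m$ sets. By Lemma 4.2, at least $\rho Lb/2$ pairs of a petal and one of these sets are complete. Fewer than $\rho Lb/4$ pairs are accepted, and each $B_\sigma$ meets at most $v$ of the sets. Hence $\rho b/4\le v$. In all cases $b\le mv$, so $|B|\le fmv$.

Note also that the offer $(C,B,y)$ is compatible with the demand $\kappa$ from which it was built.

*Property (S1).* Let $\kappa'=(F',Z')$ be any demand compatible with this offer. Every bad set meets $B$, so $F'\setminus F$ is not bad. At least $\rho L/4>z$ members accept it, and $Z'$ meets at most $z$ petals. The offers of all members are compatible with $(F,Z)$, and $(C,B)$ is compatible with $\kappa'$. Hence the offer of some member $\sigma\in\Omega_{t-1}$ is compatible with $\kappa'$.

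Apply (S1) to the strategy on $\sigma$. We get an $h$-set $X\subseteq\sigma\setminus Z'$ with $\alpha_t(X)\ge y$, such that $\sigma\in A_s(\kappa',\alpha_s(X))$ for each premise $s$. Since $\sigma\in\Omega_{t-1}\subseteq\Omega_s$, the sample $\sigma$ was not deleted at line $s$, so this set is large. It therefore produced an offer for line $s$ of value $\alpha_s(X)$ compatible with $\kappa'$.

*Few samples are deleted.* For each sample $\sigma$ deleted at line $t$, fix a small set $A_t(\kappa_\sigma,y_\sigma)$ containing it, and an offer of $\sigma$ that witnesses this. Repeatedly pick a remaining deleted sample $\sigma$ with the least $y_\sigma$, and discard all of $A_t(\kappa_\sigma,y_\sigma)$.

A sample picked later has an offer of value at least $y_\sigma$ and was not discarded, so that offer is incompatible with $\kappa_\sigma$. By Lemma 4.3 there are at most $q^{w/25}$ picks. Hence the samples deleted over all lines have measure at most

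$$\ell\,q^{w/25}\delta\le1/2.$$

*Property (S2).* Every sample has an offer of value 0 for the last line. So $A_\ell((\emptyset,\emptyset),0)=\Omega_{\ell-1}$, which has measure at least $1/2$. By (3), the resulting offer has $C=\emptyset$. □

*Proof of Theorem 4.1.* Suppose that $\ell\le N^{w/(3D)}$. We claim that for $i=0,\dots,D$, every set of $(2q)^i$ vertices carries a strategy of weight $2^i$, size $(2w,(2fm)^i)$ and tolerance

$$\Big(f-2wi,\ \ z-\sum_{j=1}^i(2fm)^j\Big).$$

For $i=0$ use the strategy on a single vertex. To pass from $i$ to $i+1$, divide the set into two halves, each consisting of $(2q)^i$ blocks of size $q$. Apply Procedure B to each half and then Procedure A. Lemmas 4.4 and 3.2 give the claim.

Since $(2q)^D\le N$ and $z>\sum_{j=1}^D(2fm)^j$, the case $i=D$ contradicts Lemma 3.1. □

*Proof of Theorem 2.1.* Take $N=\lfloor n^\epsilon\rfloor$, $D=\lceil\log k\rceil$ and $w=\lfloor\sqrt{\epsilon\Lambda/4000}/D^2\rfloor$. If $c$ is small enough, then $w\ge12D$ and Theorem 4.1 applies. By Corollary 2.5, every proof has size at least $N^{w/(3D)-2}\ge N^{w/(6D)}$. This is the stated bound for small enough $c$. □

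## 5 A polynomial gap on dense graphs

In a dense graph we can combine polynomially many large cliques in one step.

**Theorem 5.1** *Fix $a_0>0$. Let $N^{-1/1000}\le\gamma\le N^{-a_0}$ and $w=\lfloor\gamma^{-1/14}\rfloor$. Then, w.h.p., every binary refutation of a $k$-clique in $G(N,1-\gamma)$ with $k\le w^{16}$ has length greater than $\frac12N^{w/20}$.*

Theorem 2.2 follows from this and Corollary 2.5, with $\gamma=n^{-a}$.

The parameters of Section 4 are no longer in use. Put

$$g=w^5,\qquad h=w^{11},\qquad q=\lfloor N/w^{16}\rfloor\ge N^{0.998},\qquad L=\lceil N^{0.01}\rceil .$$

Let $r$ be the largest integer with $\gamma^r\ge N^{-0.98}$. Then $r\le1/a_0$ and $\gamma^r\le N^{-0.979}$.

Fix $g$ disjoint *groups*, each made of $h$ blocks of $q$ vertices, numbered by $[h]=\{1,\dots,h\}$. A *point* of a group is a clique with one vertex, or *entry*, in each block. Two distinct vertices *conflict* if they are nonadjacent. By Chernoff and union bounds, the following hold w.h.p.

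**(G1)** For any $r$ vertices, fewer than $N^{0.03}$ vertices conflict with all of them.

**(G2)** Each vertex conflicts with at most $2\gamma q$ vertices of each block.

**(G3)** If $A_1,\dots,A_L,A'_1,\dots,A'_L$ are pairwise disjoint sets of size at most $2w$, then at most $8\gamma w^2L^2$ pairs $(A_i,A'_j)$ contain a conflict between the two sets.

For (G3), the failure probability is at most $\exp(-4\gamma w^2L^2/3)$, and there are at most $(N+1)^{4wL}$ choices of the sets.

By (G2), a clique with entries in some blocks of a group extends to any further block in at least $q/2$ ways.

### 5.1 Renewing the entries of a point

Let $J\subseteq[h]$ with $1\le|J|\le w$. A *fan on $J$* is a nonempty set of points that agree outside $J$ and satisfy two conditions for each $i\in J$.

- No vertex is the $i$th entry of more than a fraction $N^{-0.03}$ of the members.
- Each vertex conflicts with the $i$th entry either of all members, or of at most a fraction $w^{-13}$ of them.

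A vertex for which the first alternative holds for some $i\in J$ *obstructs* the fan. By (G1), fewer than $r|J|$ vertices obstruct a fan.

**Lemma 5.2** *Let $|J|=w$. Any set of more than $N^{0.94w}$ points that agree outside $J$ contains a fan on some $J'\subseteq J$.*

*Proof.* Shrink the set as long as one of the two conditions fails at a position $i$ where the members do not all agree.

If the first condition fails, keep the members that have the offending vertex as their $i$th entry. This happens at most once for each $i$. If only the second fails, keep the members whose $i$th entry conflicts with the offending vertex. After $r$ steps of this second type at position $i$, fewer than $N^{0.03}$ entries remain there by (G1), so the second type does not occur there again.

Each position thus shrinks the set by a factor of at most $N^{0.03}w^{13r}\le N^{0.94}$. More than one point remains at the end, and the remaining points form a fan on the positions where they do not all agree. □

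Fix a group and let $\Omega_0$ be the set of its points. Given $\Omega_{t-1}$, call a point $x$ *$I$-renewable for line $t$* in either of two cases.

- $I=[h]$ and $x\in\Omega_{t-1}$.
- The point $x$ belongs to a fan on a set $J$ disjoint from $I$, and every member $x'$ of the fan is $(I\cup J)$-renewable with $\alpha_t(x')\ge\alpha_t(x)$.

Let $\Omega_t$ consist of the points of $\Omega_{t-1}$ that are $I$-renewable for line $t$ for some $I$ with $|I|<w$.

**Lemma 5.3** $|\Omega_{t-1}\setminus\Omega_t|\le N^{-w/20}|\Omega_0|$.

*Proof.* Call $I\subseteq[h]$ *admissible* if it is the union of a final segment of $[h]$ and at most $w$ other elements. There are at most $(h+1)^{w+1}$ admissible sets. If $I$ is admissible and $|I|\ge w$, let $J(I)$ consist of its $w$ smallest elements. Removing any subset of $J(I)$ from $I$ leaves an admissible set.

To each $x\in\Omega_{t-1}\setminus\Omega_t$ assign a smallest admissible $I$ for which $x$ is $I$-renewable. Then $|I|\ge w$. Put two such points in the same class if they have the same $I$ and agree outside $J(I)$.

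Suppose that a class contained a fan on some $J'\subseteq J(I)$. The member with the least value of $\alpha_t$ would then be $(I\setminus J')$-renewable, contrary to the choice of $I$. So by Lemma 5.2 each class has at most $N^{0.94w}$ points.

For a given $I$ there are at most $(2/q)^w|\Omega_0|$ classes, since each partial clique extends to $J(I)$ in at least $(q/2)^w$ ways. Finally,

$$(h+1)^{w+1}N^{0.94w}(2/q)^w\le N^{-w/20}.\qquad\square$$

### 5.2 Passing from a line to a premise

A *configuration for line $t$* consists of $L$ points from the set $\Omega_{t-1}$ of each group, with three properties.

1. The points of group $j$ share their entries in fewer than $w$ blocks and have pairwise distinct entries in every other block. The shared entries form the *kernel* $C_j$.
2. Each point of group $j$ is complete to $C_i$ for all $i\ne j$.
3. For every choice of one point from each group, the union violates line $t$.

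**Lemma 5.4** *If a line derived from premises has a configuration, then so does one of its premises.*

*Proof.* Choose independently a uniformly random point $x_j$ from the $L$ points of each group. For each premise $s$ we have $x_j\in\Omega_s$. So $x_j$ is $I$-renewable for line $s$ for some $I$ with $|I|<w$. Fix such witnesses for all points in advance, and let $C_j^s$ be the set of entries of $x_j$ in $I$. Put

$$O_j=\bigcup_sC_j^s\setminus C_j,\qquad F_j=\bigcup_{i\ne j}(C_i\cup O_i).$$

Then $|O_j|\le2w$, and the $L$ possible sets $O_j$ are pairwise disjoint. By (G3), the probability of a conflict between $O_i$ and $O_j$ for some $i\ne j$ is at most $8g^2\gamma w^2\le8/w^2$. If there is no such conflict, each $C_j^s$ is complete to $F_j$.

For each group $j$ and premise $s$, define a random *walk* that starts at $x_j$ and follows the definition of renewability. At the current fan, on a set $J$, the walk *fails* if a vertex of some $O_i$, $i\ne j$, obstructs the fan. Otherwise it moves to a uniformly random member whose entries in $J$ are complete to $F_j$.

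The current point is always complete to $C_i$ for $i\ne j$, so no vertex of these kernels obstructs the fan. Hence, when the walk does not fail, the excluded members form a fraction of at most $|F_j|\,|J|\,w^{-13}\le1/2$. A walk that does not fail renews each entry outside $I$ exactly once. It ends at a point $x'\in\Omega_{s-1}$ that contains $C_j^s$, satisfies $\alpha_s(x')\ge\alpha_s(x_j)$, and has all its renewed entries complete to $F_j$.

We now bound the probability of failure. Fix $i\ne j$, and compare the walk with a modified walk that ignores $O_i$. At a fan on $J$ that is not obstructed, $O_i$ excludes at most a fraction $4|J|w^{-12}$ of the members available to the modified walk. The sets $J$ along a walk are disjoint. So any initial segment of the true walk is at most

$$(1-4hw^{-12})^{-1}\le2$$

times as likely as it is for the modified walk.

The modified walk is independent of $x_i$. At most $rh$ vertices obstruct the fans that it visits, and each of them lies in $O_i$ with probability at most $1/L$. Thus the true walk fails because of $O_i$ with probability at most $2rh/L$. Its total failure probability is at most $2grh/L$.

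Given the points $x_j$, run $2L$ independent walks for each of the at most $2g$ pairs $(j,s)$. By Markov's inequality, the probability that more than $L$ walks fail for some pair is at most $8g^2rh/L=o(1)$. Two walks for the same pair choose the same renewed entry in some block with probability at most $2hN^{-0.03}$. Over all pairs of walks this has probability $O(gL^2hN^{-0.03})=o(1)$.

Fix an outcome that avoids all these events. For each premise $s$ we obtain $L$ points in each group that satisfy properties 1 and 2, with kernels $C_j^s$. The union of the $x_j$ violates the given line, so it violates some premise $s$. The walks for $s$ do not decrease $\alpha_s$, so property 3 holds for that premise. □

*Proof of Theorem 5.1.* Suppose that $\ell\le\frac12N^{w/20}$. By Lemma 5.3, in each group $\Omega_{\ell-1}$ contains at least half of the points. Each vertex lies in at most a fraction $2/q$ of the points, and $2Lh/q<1/2$. So we can greedily choose $L$ disjoint points of $\Omega_{\ell-1}$ in each group. They form a configuration for the last line, with empty kernels.

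By Lemma 5.4, some line without premises has a configuration. It cannot be a line valid at all 0–1 points. It cannot be the cutoff, since each union has $gh=w^{16}\ge k$ vertices. So it is a nonedge inequality $x_u+x_v\le1$.

Every union then contains both $u$ and $v$, so both lie in kernels. If they lie in the same group, this contradicts the fact that points are cliques. Otherwise it contradicts property 2. □

## 6 Concluding remarks

The lower bounds hold for the simplest and the strongest cuts of [4] alike, and for every rule of cut selection. In particular, generating cuts on subsets of up to $n^{1-\epsilon}$ vertices, even with a complete description of their clique polytopes, leaves the gaps of Theorems 2.1 and 2.2.

We have not tried to optimize the exponents, and we do not claim that they are tight. On $G(n,1/2)$, enumeration gives exact proofs of size $n^{O(\log n)}$, while the first semidefinite round certifies $\omega(G)=O(\sqrt n)$ (see [10]). It remains open whether polynomial-size proofs can certify a bound of $n^{1/2-\eta}$ for some $\eta>0$. Our arguments also leave open whether the same gaps persist under branching on general disjunctions, or under repeated Lovász–Schrijver cuts that use all $n$ variables as multipliers.
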